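# Integer Programming: Approximate Optimization and Approximate Evaluation Are Not Equivalent, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract** For integer programs, a polynomial-time algorithm that returns the optimal value for every linear objective function yields one that returns an optimal solution. We show that the approximate version of this statement fails, unless P = NP. For any fixed $\epsilon,\delta\in(0,1)$, it is NP-hard to find an $n^{1-\delta}$-approximate solution to an explicitly given 0/1 minimization problem with $n$ variables, even under the promise that its linear relaxation has integrality gap at most $1+\epsilon$ for every nonnegative objective function. For families of 0/1 programs that can be recognized in polynomial time, approximate evaluation always implies approximate optimization if and only if FP = TFNP.

## 1 Introduction

Suppose that we can estimate the optimal value of an integer program, whichever objective function is put in front of us. Can we then find a good solution? Orlin, Punnen, and Schulz [12] proved that exact values suffice to find an optimal solution. Their reduction perturbs the objective function and reads off the solution from the resulting values. They also studied approximate versions of the augmentation and unit increment problems, but their theorem on evaluation has no approximate counterpart.

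Feige and Jozeph [6] showed that, unless FP = TFNP,[^1] there are optimization problems for which estimation is easier than approximation, and linear relaxations whose integrality gap no efficient rounding can match. In that framework the objective function comes with the instance, and the estimate need not survive a change of the costs. The freedom to change the costs is exactly what [12] exploits, and it remains useful for approximation. Suppose that a 0/1 program has integrality gap at most $g$ for *all* nonnegative objective functions. Then $g$ times any fractional solution dominates a convex combination of integer solutions (see Carr and Vempala [4]). Carr, Haddadan, and Phillips [3] find such a combination in polynomial time with a factor of at most $g^n$ in place of $g$, and they ask for the smallest factor that can be achieved.

In this paper we prove that, unless P = NP, the factor $n^{1-\delta}$ cannot be achieved even if $g\le1+\epsilon$, for any fixed $\epsilon,\delta\in(0,1)$. Our programs are given by a polynomial-size list of inequalities. All variables are binary, and all of them may carry costs. Thus solving the linear relaxation estimates every optimal value to within a factor of $1+\epsilon$, and yet one can hardly improve on a simple $n$-approximation algorithm. The bound on the gap is a promise. If we insist on families of programs that can be recognized in polynomial time, then such a separation exists if and only if FP ≠ TFNP.

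The main tool is an encoding of polynomial length on which a constant level of the Sherali–Adams hierarchy [14] has a strong decomposition property. Every fractional solution splits into a mixture of integer solutions and a remainder that is spread over very many symbols. The encoding is built from low-degree extensions [1], the sum-check protocol [10], and the expanders of Guruswami, Umans, and Vadhan [7]. Its analysis borrows the ideas of recursive list recovery [11], of checking algebraic proofs against locally consistent distributions [9], and of combining conditioning with a distance certificate [8].

Section 2 states the main theorem and derives its consequences. Section 3 establishes the decomposition property, and Sect. 4 relates symbols to costs. In Sect. 5 we construct the integer programs and complete the proof.

[^1]: TFNP is the class of search problems in which every input has a solution of polynomial length and solutions can be verified in polynomial time. FP = TFNP means that all these problems can be solved in polynomial time. This would include integer factoring.

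## 2 ε-Evaluation versus ε-Optimization

A *program* is a system $Ax\ge b$ in $n$ variables that includes the bounds $0\le x\le1$. We write $P$ for its polytope, $X:=P\cap\{0,1\}^n$, and $\mathrm{OPT}(c):=\min\{cx:x\in X\}$. Objective function vectors are nonnegative throughout. The program has *gap at most $g$* if $X\neq\emptyset$ and
$$\mathrm{OPT}(c)\le g\cdot\min\{cx:x\in P\}\quad\text{for all }c\in\mathbb R^n_+ .$$
Given a program and $c\in\mathbb Z^n_+$, the *$\epsilon$-evaluation problem* asks for a number between $\mathrm{OPT}(c)$ and $(1+\epsilon)\mathrm{OPT}(c)$. The *$\epsilon$-optimization problem* asks for some $x\in X$ whose cost lies in this range.

**Theorem 1.** *Fix $\epsilon,\delta\in(0,1)$. Given a 3-CNF formula $\varphi$, one can construct in deterministic polynomial time a program and a vector $c^*\in\{0,1\}^n$ such that the following hold whenever $\varphi$ is satisfiable.*

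*(a) The program has gap at most $1+\epsilon$.*

*(b) From any $x\in X$ with $c^*x\le n^{1-\delta}\,\mathrm{OPT}(c^*)$ one can compute a satisfying assignment of $\varphi$ in polynomial time.*

A *family* is a set of programs with $X\ne\emptyset$. It is *recognizable* if membership in it can be decided in polynomial time.

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$, and consider the following statements about a family.*

*(E) If $\epsilon$-evaluation can be done in polynomial time, then so can $\epsilon$-optimization.*

*(R) If all members have gap at most $1+\epsilon$, then there is a polynomial-time $n^{1-\delta}$-approximation algorithm.*

*Each statement holds for all families if and only if* P = NP. *Each holds for all recognizable families if and only if* FP = TFNP.

*Proof.* Statement (E) implies (R). Indeed, $1+\epsilon$ times the value of the relaxation solves the $\epsilon$-evaluation problem, and programs with $n^{1-\delta}<1+\epsilon$ can be solved by enumeration.

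If P = NP, then (E) is trivial. For a recognizable family with a polynomial-time $\epsilon$-evaluation algorithm, finding some $x\in X$ whose cost is at most the returned estimate is a problem in TFNP. Hence FP = TFNP implies (E) for such families.

Conversely, apply (R) to the family that Theorem 1 produces from satisfiable formulas. Running the resulting algorithm with a time limit and checking its output decides satisfiability. Finally, a problem in TFNP maps each input to a satisfiable formula whose satisfying assignments encode solutions. Apply Theorem 1 to these formulas, and record the input in the right-hand sides of some additional, redundant inequalities. The resulting family is recognizable, and (R) solves the search problem. □

The exponent in Theorem 1 is best possible, by a standard bottleneck argument and the deletion procedure used in [3].

**Proposition 3.** *Given an $\epsilon$-evaluation oracle, for any $\epsilon\geq0$, one can find an $n$-approximate solution in oracle-polynomial time.*

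*Proof.* A set $Y$ of indices contains the support of a feasible solution if and only if the oracle returns zero for the incidence vector of its complement. Sort the indices by increasing cost, and take the shortest prefix $Y$ with this property. Each of its elements costs at most $\mathrm{OPT}(c)$. Delete elements for as long as the property is preserved. What remains is the support of a feasible solution. □

The idea behind Theorem 1 is as follows. Feasible solutions are arranged in levels. A solution buys a subset of a ground set, and the size of this subset grows slightly from each level to the next. On the top level any subset of the right size will do. Below it, the subset must match the encoding of a satisfying assignment. A fractional solution can fake an encoding, but only by spreading its purchases evenly. It then pays almost as much as a genuine solution on the next level, whatever the costs are. The gap is therefore governed by one step between levels, whereas an algorithm that knows no satisfying assignment must pay for all of the steps.

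We use the following parameters. The integers $t\ge5$ and $e$ are constants to be fixed in Sect. 5, with $e$ large. The number $d$ is a power of two that is sufficiently large in terms of all constants. We set
$$m:=d^d,\qquad p:=d^8,\qquad D:=d^{64},\qquad \eta:=d^{-16},\qquad q:=m^e .$$
After polynomial padding, $\varphi$ has exactly $m$ variables. The alphabet is $\Sigma:=\mathbb F_D^{\,ed/4}$, so that $|\Sigma|=q^{16}$ and $\log|\Sigma|\le d^2$. Logarithms are binary. **Constants hidden in $m^{O(1)}$ are absolute**; in particular, they do not depend on $e$.

## 3 Local Distributions and Global Assignments

We use the following theorem of Guruswami, Umans, and Vadhan [7]. Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_D$. For a polynomial $f$ of degree less than $N$ and $s\in\mathbb F_D$, let
$$g_s(f):=\big((f^{u^i}\bmod E)(s)\big)_{i=0}^{k-1}.$$
Then every set $\Omega$ of at most $u^k$ such polynomials satisfies $\sum_s|g_s(\Omega)|\ge(D-Nuk)|\Omega|$.

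We take $u=\sqrt D$, $k=ed/4$, and $N=pk$. Since $u$ is a power of two, each $g_s$ is $\mathbb F_2$-linear, as observed by Cheraghchi [5]. We obtain efficiently computable linear maps $g_s:\Sigma^p\to\Sigma$, $s\in[D]$, with
$$\sum_s|g_s(\Omega)|\ge(1-\eta)D|\Omega|\quad\text{for all }\Omega\subseteq\Sigma^p\text{ with }|\Omega|\le q^8. \tag{1}$$

**Lemma 4.** *(a) Let $k$ be a positive integer with $k/\eta\le q^8$, and let $\Lambda_s\subseteq\Sigma$, $s\in[D]$, have size at most $k$. Then fewer than $k/\eta$ tuples $Z$ satisfy $g_s(Z)\in\Lambda_s$ for more than $2\eta D$ values of $s$.*

*(b) Let a nonempty set $\Omega$ of at most $q^8$ tuples carry nonnegative weights of total at most one. There are maps $\chi_s:\Sigma\to\Omega$ such that the weight of $\{Z\in\Omega:\chi_s(g_s(Z))\ne Z\}$ is at most $\eta$ on average over $s$.*

*Proof.* (a) A set $\Omega$ of $k/\eta$ such tuples would satisfy $\sum_s|g_s(\Omega)|<Dk+(1-2\eta)D|\Omega|$, contrary to (1).

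(b) Order $\Omega$ by decreasing weight, and let $\chi_s$ return the first preimage, if there is one. Let $n_i$ be the number of $s$ for which $\chi_s$ fails on the $i$-th tuple. Applying (1) to the first $j$ tuples gives $n_1+\dots+n_j\le\eta Dj$. Summation by parts finishes the proof. □

We now encode a vector $w\in\{0,1\}^m$. The symbols of the encoding are called *wires*, and they take values in $\Sigma$. Let $F$ be the field of order $p$, and fix $H\subseteq F$ with $|H|=d$. We embed $F$, and the polynomials over $F$ of degree less than $2d$, into $\Sigma$ by $\mathbb F_2$-linear maps. Index $w$ by $H^d$, and let $W:F^d\to F$ be its extension of degree less than $d$ in each variable. There are four kinds of wires.

1. *Points and lines.* Each value $W(x)$, $x\in F^d$, is a wire. So is the restriction of $W$ to each axis-parallel line, viewed as a polynomial of degree less than $d$.

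2. *Fingerprints.* Put $f_{\emptyset,x}:=W(x)$. For $0\le i<d$, $r\in[D]^i$, and $x\in F^{d-i-1}$, the *block* $U=(f_{r,zx})_{z\in F}$ has the $D$ *parents* $f_{rs,x}:=g_s(U)$, $s\in[D]$. By linearity, $g_s(U)$ is a sum of $p$ terms, one for each member of $U$. We include the partial sums as wires, so that each parent is computed from $U$ by binary gates. The wires $f_r:=f_{r,\emptyset}$, $r\in[D]^d$, are the *roots*. The path from $f_r$ down to $W(x)$ meets $d$ blocks. Their concatenation is the *view* $(r,x)$.

3. *Hash trees.* We apply the following procedure to every block and every view. Split the sequence into consecutive pairs $(f,f')$. For each $s\in[D]$, form the sequence of new wires $g_s(f,f',0,\dots,0)$, which is half as long. Repeat this with each of the $D$ new sequences until single wires remain. These are the *digests* of the original sequence. The digests of the views are the *outputs* $o_1,\dots,o_B$.

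4. *Sum-check wires.* Every bit of a wire of kind 2 or 3 is an $\mathbb F_2$-linear function of $w$. It therefore equals $\sum_{x\in H^d}G(x)W(x)$ for some fixed polynomial $G$ of degree less than $d$ in each variable. For each such $G$, $1\le i\le d$, and $x\in F^{d-i}$, we include the polynomial
$$Q_{i,x}(Y):=\sum_{z\in H^{i-1}}(GW)(z,Y,x),$$
which has degree less than $2d$. Then the bit equals $\sum_{z\in H}Q_{d,\emptyset}(z)$, and for all $y\in F$,
$$Q_{i,x}(y)=\sum_{z\in H}Q_{i-1,yx}(z)\quad(i>1),\qquad Q_{1,x}(y)=G(y,x)W(y,x).$$

Since $D^d$, $p^d$, and $D^{\log(dp)}$ are all $m^{O(1)}$, so is the number of wires.

From now on we treat the wires as formal variables. The *constraints* are the ranges of the wires, the binary gates, the agreement of each line with each of its points, and the identities in item 4. We also allow arbitrary *side constraints* on at most three wires each. An assignment to all wires is *admissible* if it satisfies all constraints, including the side constraints.

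A *local distribution* $\mu$ of order $t$ consists of a probability distribution $\mu_T$ on $\Sigma^T$ for every set $T$ of $t$ wires. These distributions agree on intersections, and $\mu_T$ is supported on assignments that satisfy all constraints within $T$. We write $\Pr$ for the probability of an event that involves at most $t$ wires. Conditioning on the value of one wire gives a local distribution of order $t-1$. Longer union bounds below are chains of inequalities, each of which involves at most $t$ wires.

Let $a$ be a wire with a *list* $\Lambda\subseteq\Sigma$, and let $U=(f_1,\dots,f_N)$ be a sequence of wires. A *decoder* is a map $\psi:\Lambda\to\Sigma^N$, and its *error* is
$$\mathrm{err}(\psi):=\sum_{j=1}^N\Pr\big(a\in\Lambda,\ f_j\ne\psi_j(a)\big).$$
Suppose that a wire $f$ is computed from $U$ by a formula $\Psi$ that consists of our binary gates and reads each $f_j$ once. A gate can deviate from its predicted value only if one of its inputs does. By induction,
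$$\Pr\big(a\in\Lambda,\ f\ne\Psi(\psi(a))\big)\le\mathrm{err}(\psi). \tag{2}$$

**Lemma 5.** *Let $U$ be a block or a view, and give each of its digests a list of size at most $q^7$. Then the digests have decoders for $U$ whose average error is at most $d^{-6}$.*

*Proof.* We assign lists from the top of the hash tree down. Consider a pair $(f,f')$ whose $D$ successors already have lists of size at most $k$. Let $\Omega\subseteq\Sigma^2$ consist of the exceptional pairs of Lemma 4(a) and one arbitrary pair. Give $f$ and $f'$ the two projections of $\Omega$ as their lists. All sizes stay below $q^7\eta^{-\log(dp)}\le q^8$.

Apply Lemma 4(b) to $\Omega$, weighted by the distribution of $(f,f')$. Say that the $s$-th successor *fails* if it lies in its list and $\chi_s$ does not map it to $(f,f')$. On average over $s$, this has probability at most $3\eta$: pairs outside $\Omega$ contribute at most $2\eta$, and pairs in $\Omega$ at most $\eta$.

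We decode a digest by applying the maps $\chi_s$ recursively. All predicted values lie in their lists. Hence a wire is mispredicted only if its successor on the way to the digest is mispredicted or fails. Summing along each path and over the members of $U$ bounds the average error by $3\eta\,dp\log(dp)\le d^{-6}$. □

A hash tree over all of $w$ would have superpolynomial size. The fingerprints avoid this by using large blocks, but $\mu$ provides no joint distribution for a block. The next lemma uses the digests as a substitute.

**Lemma 6.** *Give each output $o_i$ a list $\Lambda_i$ of size at most $k$, where $1\le k\le q^6$. There are a root $f$, a list $\Lambda$ of size at most $k/\eta$, and maps $\phi_x:\Sigma\to\Sigma$, $x\in F^d$, such that*
$$\mathbb E_x\Pr\big(f\in\Lambda,\ W(x)=\phi_x(f)\big)\ \ge\ \mathbb E_i\Pr(o_i\in\Lambda_i)-d^{-4}.$$

*Proof.* Lemma 5 gives each output $o_i$ a decoder $\psi^i$ for its view. Give each digest of a block the list of those values that it takes with probability at least $\eta/k$. These lists have size at most $k/\eta\le q^7$. By Lemma 5 again, every block $U$ has a digest $a_U$, with list $\Lambda_U$, whose decoder $\psi^U$ has error at most $d^{-6}$.

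Let $U$ belong to the view of $o_i$. The decoder $\psi^i$ predicts $a_U$, with failure probability bounded by (2). At most $k$ different values are predicted, and $a_U$ takes one of those outside $\Lambda_U$ with probability at most $\eta$. Thus
$$\Pr(o_i\in\Lambda_i,\ a_U\notin\Lambda_U)\le\mathrm{err}(\psi^i)+\eta. \tag{3}$$

Next, let $f^s$ be the $s$-th parent of $U$. By (2),
$$\Pr\big(a_U\in\Lambda_U,\ f^s\ne g_s(\psi^U(a_U))\big)\le d^{-6}. \tag{4}$$
Apply Lemma 4(b) to the values of $\psi^U(a_U)$ on the event $a_U\in\Lambda_U$. This yields maps $\chi^U_s$, which are arbitrary if $\Lambda_U$ is empty. For every member $U_z$ of the block, (4) and the error bound for $\psi^U$ give
$$\mathbb E_s\Pr\big(a_U\in\Lambda_U,\ U_z\ne\chi^U_s(f^s)_z\big)\le 2d^{-6}+\eta. \tag{5}$$

Let $\phi_{r,x}$ be the composition of the maps $\chi^U_s(\cdot)_z$ along the path from $f_r$ to $W(x)$. If $f_r$ is the $s$-th parent of the block $U$, let $\Lambda^r:=g_s(\psi^U(\Lambda_U))$.

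Now choose $i$ uniformly at random, and let $(r,x)$ be the view of $o_i$. At each step of the path, $s$ is uniform and independent of $U$ and $z$. By (3) and (5), the probability that $o_i\in\Lambda_i$ and $U_z\ne\chi_s^U(f^s)_z$ is at most $5d^{-6}$ on average. By (3) and (4), the probability that $o_i\in\Lambda_i$ and $f_r\notin\Lambda^r$ is at most $3d^{-6}$ on average. Summing along the path, we obtain
$$\mathbb E_{r,x}\Pr\big(f_r\in\Lambda^r,\ W(x)=\phi_{r,x}(f_r)\big)\ge\mathbb E_i\Pr(o_i\in\Lambda_i)-(5d+3)d^{-6}.$$
Some $r$ attains this average. □

The points, lines, and sum-check wires ensure that a disagreement anywhere shows up at a random point. Given a local distribution, we consider two independent samples from each $\mu_T$ and mark the second by a prime. These pairs are again consistent on intersections.

**Lemma 7.** *For every local distribution of order at least three and every wire $f$,*
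$$\mathbb E_{y\in F^d}\Pr\big(f\ne f',\ W(y)=W'(y)\big)\le\zeta:=3d^{-4}.$$

*Proof.* Denote the left-hand side by $\Gamma(f)$. First let $f=W(x)$. Move from $x$ to $y$ by replacing one coordinate at a time. The $i$-th step takes place on a line that does not depend on $y_i$. Two distinct polynomials on this line agree in fewer than $d$ points. Hence the probability that the samples disagree before this step and agree after it is at most $d/p$ on average. It follows that $\Gamma(W(x))\le d^2/p$. Evaluating a line at a random point shows that $\Gamma\le(d^2+d)/p$ for lines.

Similarly, if $Q_{i,x}\ne Q'_{i,x}$, then these polynomials differ at all but $2d$ points $z\in F$. Therefore
$$\Gamma(Q_{i,x})\le\mathbb E_z\Gamma(Q_{i-1,zx})+2d/p,$$
with $W(z,x)$ in place of $Q_{0,zx}$. So $\Gamma\le3d^2/p$ for all sum-check wires. Any other wire has at most $d^2$ bits, each of which is determined by a sum-check wire. Hence $\Gamma\le3d^4/p=\zeta$. □

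A nonnegative measure $\nu$ on admissible assignments is *dominated* by $\mu$ if, on every set of at most $t-2$ wires, the marginal of $\nu$ is pointwise at most that of $\mu$. Its total mass is denoted by $|\nu|$. We can now state the decomposition property.

**Theorem 8.** *Every local distribution $\mu$ of order $t$ dominates a measure $\nu$ such that, for all $\Lambda\subseteq\Sigma$ with $|\Lambda|\le q^5$,*
$$\mathbb E_i\big[\mu(o_i\in\Lambda)-\nu(o_i\in\Lambda)\big]\le2/d .$$

*Proof.* Let $M(k)$ be the largest mass of a dominated measure that is supported on at most $k$ assignments. We first show that any lists $\Lambda_i$ of size at most $k\le q^6$ satisfy
$$\mathbb E_i\Pr(o_i\in\Lambda_i)\le M(k/\eta)+1/d. \tag{6}$$

Take the root $f$, its list $\Lambda_f$, and the maps $\phi_y$ from Lemma 6. Fix a value $\beta\in\Lambda_f$ of positive probability. Let $\mu^\beta$ be $\mu$ conditioned on $f=\beta$. Let $\rho_y$ be the probability under $\mu^\beta$ that $W(y)=\phi_y(\beta)$, and let $\mu^{\beta,y}$ be $\mu^\beta$ conditioned on this event. Let $\Delta_y$ be the probability that two samples from $\mu^{\beta,y}$ disagree at a uniformly random point. If $\rho_y=0$, put $\Delta_y:=0$.

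Lemma 7, applied to $\mu^\beta$, gives $\mathbb E_y\,\rho_y^2\Delta_y\le\zeta$, and so $\mathbb E_y\,\rho_y\Delta_y\le\sqrt\zeta$. We can therefore choose $y$ with
$$\lambda_\beta:=\rho_y\big(1-t(\Delta_y+\zeta)\big)\ \ge\ \mathbb E_{x}\,\rho_{x}-2t\sqrt\zeta .$$

Suppose that $\lambda_\beta>0$. By Lemma 7, applied to $\mu^{\beta,y}$, two samples disagree on any given wire with probability at most $\Delta_y+\zeta$. Hence the most likely value of each wire has probability at least $1-\Delta_y-\zeta$. Let $\omega_\beta$ be the assignment of these values. For every set $T$ of at most $t-2$ wires,
$$\Pr(f=\beta,\ T\text{ agrees with }\omega_\beta)\ge\lambda_\beta\Pr(f=\beta)>0 .$$
Every constraint involves at most $3\le t-2$ wires, so $\omega_\beta$ is admissible.

Put mass $\lambda_\beta\Pr(f=\beta)$ on $\omega_\beta$ whenever $\lambda_\beta>0$. The events $f=\beta$ are disjoint, so the resulting measure is dominated. By Lemma 6, its mass is at least $\mathbb E_i\Pr(o_i\in\Lambda_i)-d^{-4}-2t\sqrt\zeta$. This proves (6).

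Now let $k_0:=0$ and $k_{j+1}:=(k_j+q^5)/\eta$. For $j\le d$ we have $k_j+q^5\le q^5(2/\eta)^d\le q^6$. Since $0\le M\le1$, some $j<d$ satisfies $M(k_{j+1})\le M(k_j)+1/d$. Let $\nu$ attain $M(k_j)$. Given $\Lambda$, let $\Lambda_i$ consist of $\Lambda$ and the values that $o_i$ takes on the support of $\nu$. By domination and (6),
$$\mathbb E_i\big[\mu(o_i\in\Lambda)-\nu(o_i\in\Lambda)\big]\le\mathbb E_i\,\mu(o_i\in\Lambda_i)-|\nu|\le M(k_{j+1})+1/d-M(k_j)\le2/d.\qquad\square$$

## 4 Selections and Their Costs

We next translate outputs into subsets of a ground set. For sources of length $N$ and min-entropy $2k$, there are explicit strong extractors with $k$ output bits, error $\gamma$, and seed length $O(\log(N/\gamma))$ [7] (see [13] for making extractors strong). We use one with $\gamma:=m^{-2}$ and $k=\log q$. It is a map $\mathrm{Ext}:\Sigma\times[S]\to\mathbb Z_q$ with $S=m^{O(1)}$.

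Our ground set is $V:=[S]\times\mathbb Z_q$. For every $Z\subseteq V$, fewer than $2q^2$ symbols $\beta$ violate
$$\left|\frac{|\{j:(j,\mathrm{Ext}(\beta,j))\in Z\}|}{S}-\frac{|Z|}{|V|}\right|\le\gamma. \tag{7}$$
Otherwise, $q^2$ symbols would deviate in the same direction, and the extractor would fail on the uniform distribution over them [15].

Let $a_0:=m$, $a_{\ell+1}:=a_\ell+\lfloor a_\ell/m\rfloor$, and $h_\ell:=m^2a_\ell$. Let $L$ be the last index with $h_L<q/(SB^3)$. The ratio $h_{\ell+1}/h_\ell$ lies between $1+1/(2m)$ and $1+1/m$, so $1\le L\le2m\log q$. For $0\le\ell\le L$, put
$$\theta_\ell:=1-(2\ell+1)\gamma,\qquad\kappa_\ell:=\theta_\ell Sh_\ell .$$
Then $\theta_\ell\ge1/2$, the numbers $\kappa_\ell$ are integers, and
$$\kappa_L/\kappa_0\ge q/(4m^3SB^3). \tag{8}$$

A *branch* of level $\ell<L$ is a triple $\pi=(\ell,\sigma,\sigma')$ with $\sigma\in\Sigma$ and $\sigma'\in\mathbb Z_q$. For $i\in[B]$ and $\beta\in\Sigma$, define
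$$V_\pi(i,\beta):=\big\{(j,\ \mathrm{Ext}(\beta+\sigma,j)+i\sigma'+z)\ :\ j\in[S],\ 0\le z<h_\ell\big\}.$$
A word $(\beta_1,\dots,\beta_B)$ *fits* $\pi$ if the sets $V_\pi(i,\beta_i)$ are pairwise disjoint. A *selection* for it consists of $\kappa_\ell$ elements from each of these sets. There is also one *top branch*, of level $L$, whose selections are all subsets of $V$ of size $B\kappa_L$.

**Lemma 9.** *For every $c\in\mathbb R^V_+$ there are numbers $C_0,\dots,C_L\geq 0$ and a set $\Lambda\subseteq\Sigma$ with $|\Lambda|\le q^5$ such that the following hold.*

*(a) If $\pi=(\ell,\sigma,\sigma')$ and $\beta+\sigma\notin\Lambda$, then any $\kappa_\ell$ elements of $V_\pi(i,\beta)$ cost at least $C_{\ell+1}/(1+1/m)$.*

*(b) For every $\ell<L$, every word fits a branch of level $\ell$ in which it has a selection of cost at most $BC_\ell$.*

*(c) The top branch has a selection of cost at most $BC_L$.*

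*Proof.* Let $Z_\lambda:=\{v:c_v\le\lambda\}$. The $\kappa$ cheapest elements of a set $Y\subseteq V$ cost $\int_0^\infty(\kappa-|Y\cap Z_\lambda|)^+\,d\lambda$. For $0\le\theta\le1$, define
$$\Phi(\theta):=\int_0^\infty\big(\theta-|Z_\lambda|/|V|\big)^+\,d\lambda,\qquad C_\ell:=Sh_\ell\,\Phi(\theta_\ell+\gamma).$$
Let $\Lambda$ consist of the symbols that violate (7) for some translate, in the second coordinate, of some $Z_\lambda$. There are at most $q|V|$ nonempty translates, so $|\Lambda|\le2q^3|V|\le q^5$.

If $\beta+\sigma\notin\Lambda$, then every $Z_\lambda$ has the same density in $V_\pi(i,\beta)$ as in $V$, up to $\gamma$. The cost of the $\kappa_\ell$ cheapest elements of $V_\pi(i,\beta)$ thus lies between $Sh_\ell\Phi(\theta_\ell-\gamma)$ and $C_\ell$. Since $\theta_\ell-\gamma=\theta_{\ell+1}+\gamma$, part (a) follows.

For (b), choose $\sigma$ with $\beta_i+\sigma\notin\Lambda$ for all $i$. This is possible because $Bq^5<|\Sigma|$, and it gives the cost bound for every $\sigma'$. Choose $\sigma'$ at random. For $i\ne i'$, the number $(i-i')\sigma'$ takes any given value with probability at most $B/q$. For each $j$, fewer than $2h_\ell$ of its values cause an overlap. The word therefore fails to fit with probability at most $SB^3h_\ell/q<1$.

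For (c), note that $\Phi$ is convex and $\Phi(0)=0$. The $B\kappa_L$ cheapest elements of $V$ cost
$$|V|\,\Phi(\theta_LBh_L/q)\le BSh_L\Phi(\theta_L)\le BC_L.\qquad\square$$

## 5 Integrality Gap versus Approximation

We first describe a polytope for each branch $\pi$ of level $\ell<L$. The side constraints state that the wires $W(z)$, $z\in H^d$, are Boolean and satisfy each clause of $\varphi$. They also state that $V_\pi(i,o_i)$ and $V_\pi(i',o_{i'})$ are disjoint for $i\ne i'$. The variables are
$$u_{T,a}:=1-\mu_T(a)\quad(|T|=t,\ a\in\Sigma^T)\qquad\text{and}\qquad y_{i,\beta,v}\quad(v\in V_\pi(i,\beta)).$$
It is important that the variables are the complements of the probabilities. Theorem 8 controls only sets of $t-2$ wires, and this will suffice to bound the cost of the complements.

We require that $\mu$ be a local distribution of order $t$, which is a linear condition, and that
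$$0\le y_{i,\beta,v}\le\mu(o_i=\beta),\qquad\sum_vy_{i,\beta,v}=\kappa_\ell\,\mu(o_i=\beta),\qquad\sum_{i,\beta}y_{i,\beta,v}\le1. \tag{9}$$
The last sum is the amount of $v$ that is *bought*. An integer point consists of an admissible assignment and a selection for its outputs. In particular, it displays a satisfying assignment of $\varphi$. The polytope of the top branch is $\{y\in[0,1]^V:\sum_vy_v=B\kappa_L\}$, where $y_v$ is the amount bought.

We combine the branches by the disjunctive formulation of Balas [2]. Each branch gets a variable $z_\pi\ge0$, with $\sum_\pi z_\pi=1$, and the constant terms of its constraints, including the bounds, are multiplied by $z_\pi$. New variables $x_v$, $v\in V$, equal the total amounts bought. All other variables are called *auxiliary*.

Finally, we make every level pay in advance for the higher ones. We replace each auxiliary variable of a branch of level $\ell$, including $z_\pi$, by its sum with all original $z_{\pi'}$ of level less than $\ell$. This substitution is triangular and unimodular, and it keeps all variables in $[0,1]$.

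Call the resulting polytope $P_1$, and write its points as $(\xi,x)$. Every point of $P_1$ is a convex combination of points that use a single branch. At such a point, the auxiliary variables of that branch keep their original values, those of higher levels equal one, and all others equal zero. Put
$$\alpha:=\frac{d+1}{d-2},\qquad\tau:=\frac{t}{t-2}.$$

**Lemma 10.** *Let $\varphi$ be satisfiable. For all $c=(c_{\rm aux},c_V)\ge0$ and $(\xi,x)\in P_1$,*
$$\mathrm{OPT}(c)\le\alpha\,(\tau\,c_{\rm aux}\xi+c_Vx).$$

*Proof.* By linearity we may assume that the point uses a single branch. The polytope of the top branch is integral, so let the branch be $\pi=(\ell,\sigma,\sigma')$. Then
$$c_{\rm aux}\xi=c_>+c_\pi+c_uu+c_yy,$$
where $c_>$ is the total cost of the auxiliary variables of higher levels and $c_\pi$ is the cost of $z_\pi$. Take $\nu$ from Theorem 8, and apply Lemma 9 to $c_V$. We construct a weighted collection of integer solutions in two parts.

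*The genuine part.* Let $\omega$ be in the support of $\nu$. For each $i$, with $\beta=\omega(o_i)$, the numbers $y_{i,\beta,v}/\mu(o_i=\beta)$ lie in $[0,1]$ and sum to $\kappa_\ell$. They are therefore the marginals of a random $\kappa_\ell$-subset of $V_\pi(i,\beta)$. As $\omega$ is admissible, it forms with these subsets a random integer solution in the branch $\pi$. We give this solution weight $\nu(\omega)$.

If $\omega$ differs from $a$ on $T$, then it does so on at least a $1/\tau$ fraction of the $(t-2)$-subsets $T'$ of $T$. By domination,
$$\nu(\omega_T\ne a)\le\tau\,\mathbb E_{T'}\,\nu(\omega_{T'}\ne a_{T'})\le\tau\,\mathbb E_{T'}\big(1-\mu_{T'}(a_{T'})\big)\le\tau\,u_{T,a}.$$
The weighted expected value of the variable $y_{i,\beta,v}$ in these solutions is $y_{i,\beta,v}\,\nu(o_i=\beta)/\mu(o_i=\beta)$, which is at most $y_{i,\beta,v}$. Hence the weighted expected cost of this part is at most
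$$|\nu|\,c_>+c_\pi+\tau c_uu+c_yy+c_Vx-R,$$
where
$$R:=\sum_{i,\beta}\big(\mu(o_i=\beta)-\nu(o_i=\beta)\big)\sum_v\frac{c_v\,y_{i,\beta,v}}{\mu(o_i=\beta)}$$
and terms with $\mu(o_i=\beta)=0$ are omitted.

*The spread part.* Let $\lambda:=(1-|\nu|-2/d)^+$. By Lemma 9(a), the inner sum in $R$ is at least $C_{\ell+1}/(1+1/d)$ unless $\beta\in\Lambda-\sigma$. Theorem 8, applied to the set $\Lambda-\sigma$, gives
$$(1+1/d)\,R\ge\lambda BC_{\ell+1}.$$
Encode a satisfying assignment of $\varphi$ and apply Lemma 9(b) to its outputs, or use Lemma 9(c) if $\ell+1=L$. We obtain an integer solution of level $\ell+1$ whose selection costs at most $BC_{\ell+1}$. Its auxiliary variables vanish on all levels up to $\ell$, so they cost at most $c_>$. We give this solution weight $\lambda$.

The total weight $|\nu|+\lambda$ lies between $1-2/d$ and $1$, and $R\le c_Vx$. Adding the two parts yields
$$(1-2/d)\,\mathrm{OPT}(c)\le\tau\,c_{\rm aux}\xi+(1+1/d)\,c_Vx.\qquad\square$$

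By (8), the program $P_1$ already gives hardness within some fixed power of the number of variables. To reach $n^{1-\delta}$, we compose it with itself until the auxiliary variables hardly affect the exponent. The factor $\tau$ does not accumulate in this process, because it does not multiply $c_Vx$.

*Proof of Theorem 1.* Suppose that $P_j$ is given by $A'\xi'\ge b'$. Define $P_{j+1}$ by taking $(\xi,x)\in P_1$ and, for each $v\in V$, a new vector $\xi^v$ with $A'\xi^v\ge x_vb'$. In an integer solution, the copy of $P_j$ at $v$ is *active* if $x_v=1$, and it is zero otherwise.

Let $\varphi$ be satisfiable. We claim that $P_j$ has gap at most $\tau\alpha^j$. For $j=1$ this is Lemma 10. Consider costs on $P_{j+1}$ and a point of $P_{j+1}$. Let $c^v$ be the cost vector of $\xi^v$, and let $\mathrm{OPT}_v$ be its integer optimum over $P_j$. By induction, $x_v\mathrm{OPT}_v\le\tau\alpha^jc^v\xi^v$. The integer optimum of $P_{j+1}$ equals that of $P_1$ with $c_v$ replaced by $c_v+\mathrm{OPT}_v$. By Lemma 10, it is at most
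$$\alpha\Big(\tau\,c_{\rm aux}\xi+c_Vx+\tau\alpha^j\sum_vc^v\xi^v\Big),$$
which proves the claim.

We now fix the constants. Choose $t\ge5$ with $\tau\le1+\epsilon/2$. Choose $e$ large enough for the preceding sections, and such that both $4m^3SB^3$ and the number of wires are at most $q^{\delta/4}$. This is possible because both are $m^{O(1)}$. There are at most $q^{18}$ branches, each with at most $q^{17t}+q^{18}+1$ variables, so $P_1$ has at most $q^{21t}$ variables. Our program is $P_J$ with $J:=\lceil84t/\delta\rceil$. Its number of variables satisfies
$$n\le q^{21t}|V|^J\le q^{(1+\delta/2)J}.$$
Since $t$, $e$, and $J$ are constants, the program can be written down in polynomial time. For large $d$ we have $\tau\alpha^J\le1+\epsilon$, which proves (a).

The program consists of $J$ generations of copies of $P_1$. Let $c^*$ be one on the $x$-variables of the last generation and zero elsewhere. By Lemma 9(b), there is a solution that uses level $0$ in every active copy. Thus $\mathrm{OPT}(c^*)\le(B\kappa_0)^J$. A solution that uses the top branch in every active copy costs $(B\kappa_L)^J$, and by (8),
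$$(\kappa_L/\kappa_0)^J\ge q^{(1-\delta/4)J}>n^{1-\delta}.$$
Hence every $n^{1-\delta}$-approximate solution uses a branch below the top in some active copy. The variables of that branch display a satisfying assignment of $\varphi$, which proves (b). □

Theorem 1 also applies to the question of Carr, Haddadan, and Phillips [3]. Let $x$ be an optimal fractional solution for $c^*$. Any convex combination of integer solutions that is dominated by $n^{1-\delta}x$ contains an $n^{1-\delta}$-approximate solution. Unless P = NP, no polynomial-time algorithm finds such a combination for all programs of gap at most $1+\epsilon$, although one that is dominated by $(1+\epsilon)x$ always exists.
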